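# Learning Interventions Without the Causal Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression model predicts the benefit of fixing $k$ covariates by assuming that the others stay where they are. In a causal system they move. We determine how large the resulting error can be when the causal graph is unknown. Over all populations whose covariates have dependence at most $\eta<1$, a purely observational condition, the worst-case error per unit of intervention is $\tan\big(\frac{\eta}{\pi}\log k+O(\eta)\big)$ until this angle approaches $\pi/2$. The bound is dimension-free, allows nonlinear mechanisms, and needs no faithfulness assumption. No method improves on this law, even with unlimited observational data. Past the critical size $k_*=e^{\pi^2/(2\eta)}$, the worst-case error of every method grows exponentially in $k$. We also obtain an intervention rule that is safe under every compatible graph, and nearly matching bounds on the minimax regret.

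## 1 Introduction

Decisions about what to change in a system are often based on a model trained only to predict. Given observations of covariates $X\in\mathbb R^d$ and an outcome $Y=f(X)+\varepsilon$, one estimates $f$ and searches for a sparse transformation $T$ that makes $\mathbb E f(T(X))$ large. Mueller, Reshef, Du and Jaakkola (2017) developed this approach and showed how to account for uncertainty about $f$.

A second source of error remains when $f$ is known exactly. An intervention on a few covariates propagates to their causal descendants. Mueller et al. proved that this is harmless if no untargeted parent of $Y$ descends from a target, a condition on the unknown graph. In experiments with downstream effects, their method nevertheless matched one that estimates the whole causal model. They suggested that supervised learning may be preferable when the aim is a good outcome, particularly in high dimension.

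We ask when this suggestion is correct. If the covariates are independent and there is no hidden confounding, interventions have no side effects under any graph. One might expect weak dependence to imply weak side effects in the same way. However, large causal effects can cancel along different paths in the observed population, and a joint intervention can undo the cancellation.

Our main result (Theorem 3) resolves this question. Let $S(k,\eta)$ be the worst normalized error incurred by ignoring the side effects of fixing $k$ covariates, in a population with dependence at most $\eta$. Let $R(k,\eta)$ be the smallest worst-case error of any observational method. Then, uniformly in $k$ and $\eta$,

$$\arctan S(k,\eta),\ \ \arctan R(k,\eta)\ =\ \min\Big\{\frac{\eta}{\pi}\log k,\ \frac{\pi}{2}\Big\}+O(\eta).$$

Our contributions are: (1) a nonparametric bound on side effects that holds for all causal graphs at once, (2) a matching lower bound for all methods, (3) the critical intervention size and the growth rate beyond it, (4) safety and regret guarantees for choosing an intervention.

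## 2 Related Work

The quantity $\mathbb E f(T(X))$ is the partial dependence function of Friedman (2001). Mueller et al. (2017) and Zhao and Hastie (2021) give graphical conditions under which it equals a causal effect. We bound its error when no such condition holds. Karimi et al. (2020) show that individual recourse cannot in general be guaranteed without the structural equations.

Maathuis et al. (2009) and Nandy et al. (2017) estimate the set of possible effects in sparse, faithful linear models by first learning a Markov equivalence class. Vankadara et al. (2022) compare causal and statistical risk through a condition number, for linear autoregressions whose causal order is given by time. We require neither linearity nor knowledge of the order. Our measure of dependence is the contractivity coefficient of Marton (2004), a Euclidean relative of the condition of Dobrushin (1970).

The closest mathematical work concerns matrices. Triangular truncation of $d\times d$ matrices has norm of order $\log d$ (Kwapień and Pełczyński, 1970), with leading constant $1/\pi$ (Angelos et al., 1992). Drmač et al. (1994) and Edelman and Mascarenhas (1995) derive logarithmic perturbation bounds for Cholesky factors. In causal terms, these control additive shifts in linear Gaussian models with covariance near the identity. Our logarithm has the same origin. The new elements are the nonlinear theory, the treatment of *do*-operations, the tangent law with its threshold, and minimax optimality.

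The upper bound uses the coupling of Rosenblatt (1952) and Knothe (1957), and its elementary form uses the dyadic argument of Rademacher and Menshov. The lower bound uses classical factorization of Toeplitz operators (Böttcher and Silbermann, 1999).

## 3 Methods

### 3.1 Nominal and Realized Gains

We assume throughout:

**(A1)** The law $P$ of $X$ has a positive density $p$ on a product set $\mathcal C\subseteq\mathbb R^d$, with respect to a $\sigma$-finite product measure $\nu$. For every $J\subseteq\{1,\dots,d\}$ and every $x_{J^c}$, we have $\int(1+|x_J|^2)\,p(x)\,d\nu_J(x_J)<\infty$.

**(A2)** The causal DAG $\mathcal G$ on the covariates is *compatible* with $p$, meaning that $p(x)=\prod_j p(x_j\mid x_{\mathrm{pa}(j)})$ on $\mathcal C$.

**(A3)** Before and after intervention, $Y=f(X)+\varepsilon$ with $\mathbb E\varepsilon=0$, where $f$ is $L$-Lipschitz for the Euclidean norm $|\cdot|$.

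Condition (A1) allows discrete and continuous covariates, and it defines all conditional laws at every point.

A covariate-fixing transformation $T=T_{\mathcal I\to z}$ replaces the *targets* $x_{\mathcal I}$ by constants $z\in\mathcal C_{\mathcal I}$. Its magnitude and *nominal gain* are

$$\rho(T)=\big(\mathbb E|T(X)-X|^2\big)^{1/2},\qquad G(T)=\mathbb E f(T(X))-\mathbb E f(X).$$

When it is carried out as $do(X_{\mathcal I}=z)$, the remaining covariates have density $\prod_{j\notin\mathcal I}p(x_j\mid x_{\mathrm{pa}(j)})$, evaluated at $x_{\mathcal I}=z$ (Pearl, 2000). Write $P^{\mathcal G}_T$ for the resulting law of all the covariates. The *realized gain* is

$$G_{\mathcal G}(T)=\int f\,dP_T^{\mathcal G}-\mathbb E f(X).$$

We say that $T$ has *depth at most $h$* if, in some topological order of $\mathcal G$, the targets can be split into at most $h$ runs of consecutive nodes. This always holds with $h=|\mathcal I|$.

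### 3.2 Measuring Dependence

Let $P_j^x$ be the law of $X_j$ given $X_{-j}=x_{-j}$, and let $W_2$ be the quadratic Wasserstein distance. We say that $P$ has *dependence at most* $\eta\in(0,1)$ if:

**(A4)** $\ \sum_{j=1}^d W_2^2(P_j^x,P_j^{x'})\le\eta^2|x-x'|^2$ for all $x,x'\in\mathcal C$.

This condition involves only the prediction of each covariate from the others. For a Gaussian population, the best $\eta$ is the operator norm of the matrix of these regression coefficients. The absolute row sums of that matrix can diverge with $d$ while $\eta$ stays small. Marton (2004) gives criteria for non-Gaussian populations.

Define $S(k,\eta)$ as the supremum of

$$\frac{|G_{\mathcal G}(T)-G(T)|}{L\,\rho(T)}$$

over all dimensions, all $p,\mathcal G,f$ satisfying (A1)–(A4), and all $T$ with $|\mathcal I|\le k$ and $\rho(T)>0$. To define $R(k,\eta)$, replace $G(T)$ by an arbitrary estimate computed from $T$ and the entire observational distribution, and take the infimum over estimates. Randomized estimates are judged by expected absolute error. Clearly $R\le S$.

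## 4 Theoretical Results

Proofs are in §S1. Logarithms are natural unless marked otherwise, and $C,C_0$ are universal constants. Put $\bar\eta=\eta/\sqrt{1-\eta^2}$ and

$$\theta(h,\eta)=\min\Big\{\arcsin\eta+\bar\eta\lceil\log_2h\rceil,\ \ \frac\eta\pi\log h+C_0\eta\Big\}.$$

**Theorem 1.** *There is a choice of $C_0$ for which the following holds. If $T$ has depth at most $h$ and $\theta(h,\eta)<\pi/2$, then*

$$W_2\big(P_T^{\mathcal G},\ \mathrm{Law}(T(X))\big)\le\rho(T)\tan\theta(h,\eta).$$

*Consequently $|G_{\mathcal G}(T)-G(T)|\le L\rho(T)\tan\theta(h,\eta)$.*

The first expression in $\theta$ is fully explicit, and the second has the sharp leading constant. For the lower bound, put $a=\frac2\pi\operatorname{artanh}\eta$ and define positive numbers $\tau_l$ and $\Lambda$ by

$$\Phi(w):=\tan(a\operatorname{artanh}w)=\sum_{l\ge0}\tau_lw^{2l+1},\qquad \Lambda(k,\eta):=\frac1{k+1}\sum_{l=0}^{k-1}(k-l)\tau_l .$$

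**Theorem 2.** *For every $k\ge1$ and $0<\eta<1$, there are a Gaussian population with dependence at most $\eta$, a linear $f$ with $L=1$, a transformation $T$ fixing $k$ covariates, and two compatible DAGs $\mathcal G_\pm$ such that $G(T)=0$ and*

$$G_{\mathcal G_+}(T)=-G_{\mathcal G_-}(T)>\Lambda(k,\eta)\,\rho(T).$$

*Hence $\Lambda\le R\le S$.*

Both graphs are complete, and one is the reverse of the other. Faithfulness would not remove the obstruction: Gaussian laws faithful to a complete graph are dense, and the gains are continuous in the covariance.

**Theorem 3 (Tangent law).** *Let $k_*=e^{\pi^2/(2\eta)}$, and let $Q$ be any of $\Lambda,R,S$.*

*(a) For all $k\ge1$ and $0<\eta<1$,*

$$\Big|\arctan Q(k,\eta)-\min\Big\{\frac\eta\pi\log k,\frac\pi2\Big\}\Big|\le C\eta.$$

*(b) For $\eta\le1/2$ and $k\ge k_*$,*

$$2k/k_*\le\log\big(1+\eta\,Q(k,\eta)\big)\le Ck/k_* .$$

Suppose $\eta\to0$ and $\eta\log k\to s$. If $s<\pi^2/2$, then $R$ and $S$ both converge to $\tan(s/\pi)$. For $0<s<\pi^2/2$, ignoring side effects is therefore asymptotically minimax, including the constant. If $s\ge\pi^2/2$, both diverge. Arbitrarily weak dependence can thus conceal arbitrarily large effects of either sign.

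Conditioning on $X_{\mathcal I}=z$ is the *do*-operation of a complete graph that lists $\mathcal I$ first, and it has depth one. By Theorem 1, $\mathbb E[Y\mid X_{\mathcal I}=z]-\mathbb EY$ is within $L\rho(T)\bar\eta$ of $G(T)$. A regression on the $k$ targets alone therefore attains the same limit.

## 5 Choosing an Intervention

Let $\mathcal T$ be a family of covariate-fixing transformations that contains the identity. Let $\widehat G$ be any score on $\mathcal T$ that vanishes at the identity. Define the margin $m(T)=L\rho(T)S(|\mathcal I|,\eta)$, which is zero at the identity. Any upper bound on $S$ may be used in its place.

**Theorem 4.** *(a) Let $\widehat T$ maximize $\widehat G-m$ over $\mathcal T$. On the event $\widehat G(\widehat T)\le G(\widehat T)$, every compatible $\mathcal G$ satisfies*

$$G_{\mathcal G}(\widehat T)\ \ge\ \sup_{T\in\mathcal T}\Big\{G_{\mathcal G}(T)-2m(T)-\big[G(T)-\widehat G(T)\big]\Big\}\ \ge\ 0 .$$

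*(b) Let $\mathcal T$ consist of all transformations with $|\mathcal I|\le k$ and $\rho(T)\le r$. Among randomized rules that know the observational distribution, the minimax value of the regret $\sup_{T\in\mathcal T}G_{\mathcal G}(T)-\mathbb E\,G_{\mathcal G}(\widehat T)$ lies between $Lr\Lambda(k,\eta)$ and $2LrS(k,\eta)$.*

Mueller et al. (2017) score an intervention by the posterior $\alpha$-quantile of its population gain $G(T)$. For this score, with a prior on $L$-Lipschitz functions, the event in (a) has posterior probability at least $1-\alpha$. Subtracting $m$ thus extends their guarantee against harm to all compatible graphs simultaneously.

They also consider shifts $T(x)=x+\Delta$. Suppose a shift is realized by adding $\Delta_j$ to the output of the mechanism of each target $j$, and define both gains as before.

**Theorem 5.** *If $\mathcal C=\mathbb R^d$ and $\Delta$ has $k\ge1$ nonzero entries, then every compatible $\mathcal G$ satisfies*

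$$|G_{\mathcal G}(T)-G(T)|\le L|\Delta|\big[(1+\bar\eta)^{1+\lceil\log_2k\rceil}-1\big].$$

This bound is polynomial in $k$. The exponential growth in Theorem 3 therefore comes from cutting the targets off from their causes.

## 6 Discussion

Under weak dependence, the cost of not knowing the causal graph is governed by $\eta\log k$, however many covariates there are. This gives a causal reason to prefer sparse interventions, and it identifies a regime in which no observational method improves on supervised learning in the worst case.

The results exclude hidden confounding and concern population interventions. Applying the margin requires bounds on $L$ and $\eta$, both of which depend on the units of the covariates. The constant $C_0$ from our proof is large, so the explicit part of $\theta$ is the one to use for small $k$. We have not closed the factor of two in Theorem 4(b).

# Supplementary Material

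## S1 Proofs

### Notation and Definitions

For a random vector $Z$, we write $\|Z\|=(\mathbb E|Z|^2)^{1/2}$.

The angle $\angle$ between nonzero vectors of a real Hilbert space obeys the triangle inequality. If $\|y'-y\|\le\lambda\|y\|$ with $\lambda\le1/2$, then $\angle(y,y')\le\arcsin\lambda\le\lambda+\lambda^2$.

We use three standard facts.

- Evaluating the quantile functions of two laws on $\mathbb R$ at a common uniform variable gives a $W_2$-optimal coupling.
- A 1-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a 1-Lipschitz extension to the whole space (Kirszbraun, 1934).
- An analytic self-map of the upper half-plane has the form $\beta_0+\beta_1w+\int\big(\frac1{s-w}-\frac s{1+s^2}\big)d\mu(s)$, with $\beta_0$ real, $\beta_1\ge0$ and $\mu$ a positive measure on $\mathbb R$. The measure vanishes on intervals across which the function is real and analytic. At a real pole it has an atom equal to minus the residue (Donoghue, 1974).

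### Proof of Theorem 1

We apply the intervention one run at a time, using the same noise at every stage. The displacement that each run causes locally points almost along the targets. We then bound the angle through which interactions between runs can rotate it.

Number the nodes in a topological order in which the targets form successive runs $\mathcal I_1,\dots,\mathcal I_h$. Let $Q_j(x_{<j},\cdot)$ be the quantile function of $p(x_j\mid x_{<j})=p(x_j\mid x_{\mathrm{pa}(j)})$. With independent uniform variables $U_1,\dots,U_d$, define for $0\le t\le h$

$$X_j^t=\begin{cases}z_j&\text{if }j\in\mathcal I_1\cup\dots\cup\mathcal I_t,\\ Q_j(X^t_{<j},U_j)&\text{otherwise.}\end{cases}$$

Then $X^0\sim P$ and $X^h\sim P_T^{\mathcal G}$. Call a node *free at stage $t$* if it comes after all of $\mathcal I_1,\dots,\mathcal I_t$.

**Lemma 1.** *Each $X^t$ is square-integrable, and*

$$\|(X^t-X^{t-1})_{\mathcal I_t^c}\|\le\bar\eta\,\|(X^t-X^{t-1})_{\mathcal I_t}\|.\tag{1}$$

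*There are square-integrable vectors $\Gamma^0,\dots,\Gamma^h$ such that, for $s\le t$ and every $j$ free at stage $t$,*

$$\|\Gamma^t-\Gamma^s\|\le\eta\|X^t-X^s\|,\qquad\|X_j^t-X_j^s\|\le\|\Gamma_j^t-\Gamma_j^s\|.\tag{2}$$

*Proof.* Let $\Gamma_j^t$ be the quantile function of $P_j^{X^t}$ evaluated at one further independent uniform variable, the same for all $t$ and $j$. Write $\mathcal F_j=\sigma(U_1,\dots,U_j)$. By (A4),

$$\mathbb E\big[|\Gamma^t-\Gamma^s|^2\mid\mathcal F_d\big]\le\eta^2|X^t-X^s|^2.\tag{3}$$

Let $j$ be free at stage $t$. Given $\mathcal F_{j-1}$, the vector $X^t_{\ge j}$ has the observational conditional law given $X^t_{<j}$. Resampling its $j$th coordinate from the full conditional preserves that law. Thus $\Gamma_j^t$ and $X_j^t$ have the same law given $\mathcal F_{j-1}$, and likewise for $s$. The pair $(X_j^t,X_j^s)$ is the optimal coupling of these two conditional laws, so

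$$\mathbb E\big[(X_j^t-X_j^s)^2\mid\mathcal F_{j-1}\big]\le\mathbb E\big[(\Gamma_j^t-\Gamma_j^s)^2\mid\mathcal F_{j-1}\big].\tag{4}$$

Put $Z=X^t-X^{t-1}$, which vanishes before $\mathcal I_t$, and let $i$ be the last node of $\mathcal I_t$. The quantity $e=\mathbb E[|Z_{>i}|^2\mid\mathcal F_i]$ is finite by (A1). Summing (4) over $j>i$ and using (3) gives $e\le\eta^2(|Z_{\mathcal I_t}|^2+e)$. Hence $e\le\bar\eta^2|Z_{\mathcal I_t}|^2$.

This proves (1) and, by induction on $t$, the integrability of $X^t$. Taking expectations in (3) and (4) gives (2). Since $\Gamma_j^0$ has the law of $X_j$, the $\Gamma^t$ are square-integrable as well. ∎

The next two lemmas are geometric. Let $H=H_1\oplus\dots\oplus H_h$ be a real Hilbert space, and write $x_{t,j}$ for the component of $x_t$ in $H_j$. Call $x_0,\dots,x_h\in H$ a *cascade* if there are $g_0,\dots,g_h\in H$ with

$$x_{t,j}=x_{j,j}\ \ (t\ge j),\qquad x_{t,j}=g_{t,j}\ \ (t<j),\qquad\|g_t-g_s\|\le\eta\|x_t-x_s\|.$$

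Its *total displacement* is $D=x_h-x_0$. Its *local displacement* $v$ has components $v_j=x_{j,j}-x_{j-1,j}$.

Extend $x_t$ and $g_t$ to all integers, keeping them constant for $t\le0$ and for $t\ge h$. The defining relations persist. For $s<t$, the vector $x_t-x_s$ vanishes on blocks $j\le s$ and equals $g_t-g_s$ on blocks $j>t$. Therefore

$$(1-\eta^2)\|x_t-x_s\|^2\le\sum_{s<j\le t}\|x_{j,j}-x_{s,j}\|^2,\tag{5}$$

$$\sum_{j>t}\|x_{t,j}-x_{s,j}\|^2\le\bar\eta^2\sum_{s<j\le t}\|x_{j,j}-x_{s,j}\|^2.\tag{6}$$

By (5) with $t=s+1$, if $v=0$ then $D=0$. We assume $v\ne0$ in both lemmas.

**Lemma 2.** *With $n=\lceil\log_2h\rceil$, we have $\angle(v,D)\le n\bar\eta$ and $\|D-v\|\le[(1+\bar\eta)^n-1]\,\|v\|$.*

*Proof.* Put $y^i_j=x_{j,j}-x_{s,j}$, where $s$ is the largest multiple of $2^i$ strictly below $j$. Then $y^0=v$ and $y^n=D$.

Split each dyadic interval of length $2^{i+1}$ into a left half $(s,t]$ and a right half. The difference $y^{i+1}-y^i$ is zero on the left half and has components $x_{t,j}-x_{s,j}$ on the right half. Let $y_{\rm left}$ be the restriction of $y^i$ to all left halves. By (6),

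$$\|y^{i+1}-y^i\|\le\bar\eta\|y_{\rm left}\|\le\bar\eta\|y^i\|.$$

Iterating gives the norm bound. Every point of the segment from $y^i$ to $y^{i+1}$ has norm at least $\|y_{\rm left}\|$. Its radial projection onto the unit sphere therefore has length at most $\bar\eta$, which gives the angle bound. ∎

**Lemma 3.** *If $\frac\eta\pi\log h\le\frac\pi2$, then $\angle(v,D)\le\frac\eta\pi\log h+C\eta$.*

*Proof.* We may assume $\eta\le e^{-6}/16$, since otherwise a large $C$ makes the claim trivial. For positive integers $\ell$ and $M$, define

$$v(\ell)_j=x_{j,j}-x_{j-\ell,j},\qquad\bar v_M=\frac1M\sum_{\ell=1}^Mv(\ell),\qquad E_M=\frac1M\sum_{t\in\mathbb Z}\|x_{t+M}-x_t\|^2,$$

and let $N^2=\sup_ME_M$. Note that $v(1)=v$ and that $v(\ell)=D$ for $\ell\ge h$. For $M\ge h$ we have $ME_M=hE_h+(M-h)\|D\|^2$, so

$$0<N^2\le\max\{E_1,\dots,E_h,\|D\|^2\}.\tag{7}$$

*Step 1: averaging over lags.* Since $v(\ell')_j-v(\ell)_j=g_{j-\ell,j}-g_{j-\ell',j}$, grouping pairs by $m=\ell'-\ell$ gives

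$$\frac1M\sum_{\ell\le M}\|v(\ell)-\bar v_M\|^2=\frac1{M^2}\sum_{\ell<\ell'\le M}\|v(\ell')-v(\ell)\|^2\le\frac1{M^2}\sum_{m=1}^{M-1}\sum_t\|g_{t+m}-g_t\|^2\le\frac{\eta^2N^2}2 .$$

Summing (5) over $s$ with $t=s+M$ gives $(1-\eta^2)E_M\le\frac1M\sum_{\ell\le M}\|v(\ell)\|^2$. Also, at least half of $v(1),\dots,v(2h)$ equal $D$. Combining each observation with the last display yields

$$E_M\le\|\bar v_M\|^2+\tfrac32\eta^2N^2,\qquad\|D-\bar v_{2h}\|\le\eta N.\tag{8}$$

*Step 2: a multiplier bound.* Integrals below are over $\omega\in[-\pi,\pi]$ with measure $d\omega/2\pi$. Let $b_t=g_t-g_{t-1}$ and $\hat b(\omega)=\sum_tb_te^{-it\omega}$. For a bounded function $\phi$ with $\phi(-\omega)=\overline{\phi(\omega)}$, define $[\phi]\in H$ by

$$[\phi]_j=\int\phi(\omega)e^{ij\omega}\hat b_j(\omega).$$

The Fejér kernel $F_m(\omega)=\frac{\sin^2(m\omega/2)}{m\sin^2(\omega/2)}$ has integral one. Parseval's identity gives

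$$\int F_m\|\hat b\|^2=\frac1m\sum_t\|g_{t+m}-g_t\|^2\le\eta^2E_m.$$

By Cauchy–Schwarz in each block, $\|[\phi]\|^2\le\int|\phi|\cdot\int|\phi|\,\|\hat b\|^2$. Hence, for $\alpha_m\ge0$,

$$|\phi|\le\sum_m\alpha_mF_m\quad\Longrightarrow\quad\|[\phi]\|^2\le\eta^2\Big(\sum_m\alpha_m\Big)\Big(\sum_m\alpha_mE_m\Big).\tag{9}$$

*Step 3: a path from $v$ towards $D$.* Put $\psi=1/(e^{i\omega}-1)$ and $\xi=2|\sin(\omega/2)|=1/|\psi|$. The Fourier series $|\sin y|=\frac8\pi\sum_{m\ge1}\frac{\sin^2my}{4m^2-1}$ shows that, for $\omega\neq0$,

$$\frac1\xi=\sum_{m\ge1}c_mF_m,\qquad c_m=\frac{4m}{\pi(4m^2-1)}.$$

Define $\psi_M=\xi\psi\sum_{m\le M}c_mF_m$ and $w_M=v+[\psi_M]$, with $w_0=v$. By (9),

$$\|w_M-w_{M-1}\|\le\eta c_M\sqrt{E_M}.\tag{10}$$

We compare $w_M$ with $\bar v_M$. Since $v(\ell)_j=v_j+\sum_{l=1}^{\ell-1}b_{j-l,j}$, we have $\bar v_M=v+[\phi_M]$, where

$$\phi_M=\frac1M\sum_{\ell=1}^M\sum_{l=1}^{\ell-1}e^{-il\omega}=\psi\cdot\Big(1-\frac1M\sum_{l=0}^{M-1}e^{-il\omega}\Big).$$

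Thus $|\phi_M|\le M/2$ and $|\phi_M-\psi|\le2/(M\xi^2)$. The same two bounds hold for $\psi_M$. The first follows from $F_m\le m$ and $mc_m\le1/2$. The second follows from $F_m\le4/(m\xi^2)$ and $\sum_{m>M}(4m^2-1)^{-1}=1/(4M+2)$. Therefore

$$|\phi_M-\psi_M|\le\min\{M,\ 4/(M\xi^2)\}.$$

Choose $q\in(0,1)$ with $(1-q)/\sqrt q=\lambda:=2/M$. Comparing Fourier coefficients expresses the Poisson kernel as a convex combination of Fejér kernels:

$$\sum_{m\ge1}(1-q)^2mq^{m-1}F_m=\frac{1-q^2}{(1-q)^2+q\xi^2}\ge\frac{2\lambda}{\lambda^2+\xi^2}\ge\frac12\min\Big\{M,\frac4{M\xi^2}\Big\}.$$

Now (9) gives $\|\bar v_M-w_M\|\le2\eta N$. Together with (8) and (10), this yields

$$\sqrt{E_M}\le\|w_{M-1}\|+4\eta N,\qquad\|D-w_{2h}\|\le3\eta N.\tag{11}$$

*Step 4: adding the angles.* Since $\pi c_1=4/3$ and $\pi c_m\le\log\frac m{m-1}$ for $m\ge2$,

$$\sigma:=\eta\sum_{m\le2h}c_m\le\frac\eta\pi\log h+\eta\le3.$$

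Put $n_M=\|w_M\|+4\eta N$. By (10) and (11), $|n_M-n_{M-1}|\le\eta c_Mn_{M-1}$. Any two of $n_0,\dots,n_{2h}$ therefore have ratio at most $e^{2\sigma}\le e^6$. Their maximum is at least $N$, by (7) and (11). So $N\le e^6n_M$, and our assumption on $\eta$ gives $N\le2e^6\|w_M\|$ for $0\le M\le2h$.

Substituting into (10) and (11),

$$\|w_M-w_{M-1}\|\le\eta c_M(1+8e^6\eta)\|w_{M-1}\|,\qquad\|D-w_{2h}\|\le6e^6\eta\|w_{2h}\|.$$

The angles along $v=w_0,w_1,\dots,w_{2h},D$ thus sum to at most $\sigma(1+8e^6\eta)+C\eta$. As $\sigma\le3$, the lemma follows. ∎

*Completion of the proof.* Fix $0\le s<t\le h$ and let $J=\mathcal I_{s+1}\cup\dots\cup\mathcal I_t$. For $s<j\le t$, let block $j$ begin at the first node of $\mathcal I_j$ and end just before $\mathcal I_{j+1}$, except that block $t$ continues to node $d$. Let $H_j$ be the space of square-integrable random vectors indexed by block $j$. The vectors $X^s,\dots,X^t$ agree before the first block.

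Their restrictions to these blocks form a cascade of length $t-s$. Indeed, block $j$ does not change between stages $j$ and $t$. At stages $u<j$ all its nodes are free. By (2), the map sending block $j$ of $\Gamma^u$ to block $j$ of $X^u$, for $s\le u<j$, is well defined and 1-Lipschitz. Extend it to $H_j$ by Kirszbraun's theorem, and let $g_{u,j}$ be the image of block $j$ of $\Gamma^u$ for every $u$. Then

$$\|g_u-g_{u'}\|\le\|\Gamma^u-\Gamma^{u'}\|\le\eta\|X^u-X^{u'}\|,$$

as required.

By (1), the local displacement makes an angle of at most $\arctan\bar\eta=\arcsin\eta$ with the subspace of vectors supported on $J$. By Lemmas 2 and 3, for large enough $C_0$, the vector $X^t-X^s$ is zero or makes an angle of at most $\theta(t-s,\eta)$ with that subspace. Whenever $\theta(t-s,\eta)<\pi/2$, we conclude that

$$\|(X^t-X^s)_{J^c}\|\le\tan\theta(t-s,\eta)\,\|z_J-X_J^s\|.\tag{12}$$

For $s=0$ and $t=h$ this reads $\|X^h-T(X^0)\|\le\rho(T)\tan\theta(h,\eta)$, which proves both claims. ∎

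### Proof of Theorem 2

*The population.* Index the covariates by $u=-n,\dots,2k+n$. Let $X\sim N(0,(I-A)^{-1})$, where

$$A_{uu}=0,\qquad A_{uv}=\frac{2\eta}\pi\,\frac{\sin(\pi(u-v)/2)}{u-v}\quad(u\ne v).$$

This is a Toeplitz matrix with symbol $\eta\operatorname{sign}(\cos\omega)$, so its operator norm is at most $\eta$. Since $P_u^x=N((Ax)_u,1)$, condition (A4) holds.

Let $\mathcal G_+$ and $\mathcal G_-$ be the complete DAGs in increasing and decreasing order. Take $\mathcal I=\{1,3,\dots,2k-1\}$ and

$$z_{2t-1}=\frac{(-1)^tr}{\sqrt k},\qquad f_0(x)=\frac1{\sqrt{k+1}}\sum_{s=0}^k(-1)^sx_{2s}.$$

With $f=f_0$, the nominal gain is zero. The reflection $u\mapsto2k-u$ preserves the population and exchanges the graphs. It multiplies $z$ by $(-1)^{k+1}$ and $f_0$ by $(-1)^k$. The two realized gains are therefore opposite.

*The total effects.* Under $\mathcal G_+$, the vector $X$ is a unit lower triangular matrix $K$ applied to independent noises. Column $v$ of $K$ is the regression of $X_{\ge v}$ on $X_v$ given $X_{<v}$. It is thus proportional to the first column of the inverse of the trailing block $(I-A)_{\ge v,\ge v}$.

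That block is a finite section $\mathsf T_m$ of the Toeplitz operator $\mathsf T$ on $\ell^2(\mathbb N_0)$ with symbol $1-\eta\operatorname{sign}(\cos\omega)$. Let $y=\mathsf T^{-1}e_0$ and let $\Pi_m$ be truncation to the first $m$ coordinates. Since $\|\mathsf T_m^{-1}\|\le(1-\eta)^{-1}$,

$$\mathsf T_m^{-1}e_0-\Pi_my=\mathsf T_m^{-1}\Pi_m\mathsf T(y-\Pi_my)\to0.$$

To find $y$, put $\kappa(\zeta)=\exp(a\arctan\zeta)=\sum_{l\geq0}\kappa_l\zeta^l$. Both $\kappa$ and $1/\kappa$ are bounded and analytic in the unit disc, and $\kappa(0)=1$. Because $\operatorname{Re}\arctan e^{i\omega}=\frac\pi4\operatorname{sign}(\cos\omega)$, the symbol of $\mathsf T$ equals $\sqrt{1-\eta^2}\,|\kappa|^{-2}$. So $\mathsf T\kappa$ is the analytic part of $\sqrt{1-\eta^2}/\bar\kappa$, which is a constant. Hence $y$ is proportional to $(\kappa_l)$, and $K_{uv}\to\kappa_{u-v}$ for fixed $u\ge v$ as $n\to\infty$.

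*The intervention.* The mean under $do(X_{\mathcal I}=z)$ is $\mu=K\delta$, where $\delta$ is supported on $\mathcal I$ and $K_{\mathcal I\mathcal I}\delta_{\mathcal I}=z$. Let $n\to\infty$ and use generating functions modulo $\zeta^{2k+1}$. Then $\mu(\zeta)=\kappa(\zeta)\delta(\zeta)$ with $\delta$ odd. Separating odd and even parts gives

$$z(\zeta)=\cosh(a\arctan\zeta)\,\delta(\zeta),\qquad\mu_{\rm even}(\zeta)=\sinh(a\arctan\zeta)\,\delta(\zeta)=\tanh(a\arctan\zeta)\,z(\zeta).$$

Substituting $\zeta=iw$ shows that $\tanh(a\arctan\zeta)=\sum_l(-1)^l\tau_l\zeta^{2l+1}$. So $\mu_{2s}=(-1)^sr\,k^{-1/2}\sum_{l<s}\tau_l$ for $0\le s\le k$, and

$$\lim_{n\to\infty}\frac{G_{\mathcal G_+}(T)}r=\frac1{\sqrt{k(k+1)}}\sum_{l<k}(k-l)\tau_l>\Lambda(k,\eta).$$

The ratio does not depend on $r$. Fix $n$ for which it exceeds $\Lambda$, and take $r$ large, so that $\rho(T)/r$ is close to one. Finally, an observational estimate has the same law under both graphs. Its expected error is thus at least $G_{\mathcal G_+}(T)$ under one of them. ∎

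### Proof of Theorem 3

Since $\Lambda\le R\le S$, it suffices to bound $S$ from above and $\Lambda$ from below. Part (a) is trivial for $\eta>1/2$, so assume $\eta\le1/2$. Then $2\eta/\pi\le a\le\eta$.

*Upper bounds.* Theorem 1 with $h=k$ gives the upper bound in (a).

For (b), take $h_0$ with $\theta_0:=\theta(h_0,\eta)<\pi/2$, and put $y_t=\rho(T)+\eta\|X^t-X^0\|$. Let $0<t-s\le h_0$. The set $J$ in (12) is free at stage $s$, so (2) gives $\|z_J-X^s_J\|\le y_s$. By (12), $\|X^t-X^s\|\le y_s\sec\theta_0$, and hence $y_t\le(1+\eta\sec\theta_0)y_s$. Iterating, and using $\|X^h-T(X^0)\|\le\|X^h-X^0\|$, we obtain

$$1+\eta S(k,\eta)\le(1+\eta\sec\theta_0)^{\lceil k/h_0\rceil}.\tag{13}$$

With $h_0=1$, this argument also shows that $S$ is finite for every $\eta<1$.

Now take $h_0=\max\{1,\lfloor k_*e^{-\pi(C_0+2)}\rfloor\}$. Either $\theta_0\le\pi/2-2\eta$ or $\theta_0\le\arcsin\eta$, and in both cases $\eta\sec\theta_0\le1$. Since $h_0\ge k_*/C$, inequality (13) gives the upper bound in (b).

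*Lower bound in (b).* The function $\Phi$ maps the upper half-plane into itself. It is real and analytic on $(-w_0,w_0)$, where $w_0=\tanh(\pi/(2a))$, and it has poles at $\pm w_0$ with residue $-(1-w_0^2)/a$. Expanding its integral representation at zero gives

$$\tau_l\ge\int s^{-2l-2}d\mu(s)\ge\frac{2(1-w_0^2)}a\,w_0^{-2l-2}.$$

Hence $\sum_{l<s}\tau_l\ge\frac2a(w_0^{-2s}-1)$ for integers $s\ge0$. Also $\log(1/w_0)=2\operatorname{artanh}(e^{-\pi/a})\ge2e^{-\pi/a}$. Averaging over $s=0,\dots,k$ and applying Jensen's inequality,

$$\Lambda(k,\eta)\ge\frac2a\Big[\exp\big(2ke^{-\pi/a}\big)-1\Big].\tag{14}$$

As $a\le\eta$ and $e^{\pi/a}\le k_*$, this proves the lower bound in (b).

*Lower bound in (a).* Put $\varphi=\frac a2\log k\ge\frac\eta\pi\log k$. If $\varphi>\pi/2-7a$, then $ke^{-\pi/a}>e^{-14}$. In that case (14) gives $\Lambda\ge4e^{-14}/a$, so $\arctan\Lambda\ge\pi/2-C\eta$.

Suppose instead that $\varphi\le\pi/2-7a$. For $y\ge0$ we have $(1-y)_+\ge2e^{-2y}-e^{-y}$. Indeed, the right side is convex on $[0,\log2]$ with endpoint values $1$ and $0$, and it is negative afterwards. The weight of $\tau_l$ in $\Lambda$ is $(1-\frac{l+1}{k+1})_+\ge(1-\frac{2l+1}k)_+$. Therefore

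$$\Lambda\ge2\Phi(e^{-2/k})-\Phi(e^{-1/k})\ge2\tan\varphi-\tan(\varphi+a).$$

Here we used $\operatorname{artanh}(e^{-2/m})=\frac12\log\coth(1/m)$ and $m\le\coth(1/m)\le2m$, for $m=k$ and $m=2k$. These bounds also place both arguments of $\Phi$ inside its disc of convergence.

The last expression is at least $\tan(\varphi-2a)$. By the subtraction formula for tangents, this claim is equivalent to $2\sin\varphi\sin2a\le\cos\varphi$, which holds because $\cos\varphi\ge\sin7a\ge4a$. Thus $\arctan\Lambda\ge\frac\eta\pi\log k-2\eta$. ∎

### Proof of Theorem 4

(a) On the stated event, every $T\in\mathcal T$ satisfies

$$G_{\mathcal G}(\widehat T)\ge\widehat G(\widehat T)-m(\widehat T)\ge\widehat G(T)-m(T)\ge G_{\mathcal G}(T)-2m(T)-[G(T)-\widehat G(T)].$$

The right side is zero at the identity.

(b) On $\mathcal T$ we have $|G_{\mathcal G}-G|\le LrS$. Maximizing $G$ to arbitrary accuracy gives the upper bound. For the lower bound we take $L=1$ and hide the model of Theorem 2 among many observationally identical copies.

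*A module.* Replace every even node of that model by $N$ clones. Let $V$ be the isometry that fixes $e_u$ for odd $u$ and sends $e_u$ to $N^{-1/2}$ times the sum of its clones for even $u$. The matrix $A'=VAV^\top$ has zero diagonal and norm at most $\eta$. A *module* is a vector $X'\sim N(0,(I-A')^{-1})$, and its *score* is $f_0(V^\top X')$. The score depends only on clones.

The *active* order is the increasing order, with the clones of each node adjacent. The vector $V^\top X'$ has the original law and is independent of the contrasts within each group of clones. The intervention of Theorem 2 therefore has the same effect on the score as it had on $f_0$.

The *idle* order lists all clones first. In this order, targets that are not clones cannot affect the score. For a clone $v$, the corresponding column of the unit triangular factor $K'$ has the form $e_v+y$ with $y=\Pi A'(e_v+y)$, where $\Pi$ projects onto the nodes after $v$. Hence $|y|\le N^{-1/2}/(1-\eta)$.

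Fixing a set $J$ of at most $k$ clones, with $|z_J|\le r$, thus gives the clones the mean $K'_{\cdot J}(K'_{JJ})^{-1}z_J=z_J+O(N^{-1/2})$ in Euclidean norm. Here $z_J$ is padded with zeros, and the constant depends only on $k,\eta,r$. Since $|V^\top z_J|\le r\sqrt{k/N}$, the mean score of an idle module is $O(N^{-1/2})$.

*The population.* Take $B$ independent modules and multiply all covariates by a small $\sigma>0$. The dependence is still at most $\eta$. Let $f$ be the maximum of the $B$ scores, which is 1-Lipschitz. Let $\mathcal G_b$ be the disjoint union of complete DAGs in which module $b$ is active and the others are idle.

Every $T\in\mathcal T$ has $|z|\le\rho(T)\le r$. Its realized gain equals $f$ at the post-intervention mean, up to an error $O(\sigma)$ that is uniform in $T$ and $b$ for fixed $B$ and $N$.

Under $\mathcal G_b$, apply the intervention of Theorem 2 to module $b$, with $|z|$ slightly below $r$. For small $\sigma$ it belongs to $\mathcal T$ and gains at least $r\Lambda$.

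On the other hand, any $T\in\mathcal T$ touches at most $k$ modules, and its realized gain never exceeds $r(1+S)$. Therefore

$$\frac1B\sum_{b=1}^BG_{\mathcal G_b}(T)\le\frac kB\,r(1+S)+O(N^{-1/2})+O(\sigma).$$

Choose $B$ and $N$ large, and then $\sigma$ small. A rule has the same distribution under every $\mathcal G_b$, so for some $b$ its expected gain is below any prescribed positive number. The minimax regret is therefore at least $r\Lambda$. ∎

### Proof of Theorem 5

Use the coupling from the proof of Theorem 1 with $h=k$ runs of one target each. For the first $t$ targets, now set $X_j^t=Q_j(X_{<j}^t,U_j)+\Delta_j$. Lemma 1 and the construction of the cascade apply unchanged, because later nodes still follow their observational mechanisms.

The local displacement equals $\Delta$ on the targets, so (1) gives $\|v-\Delta\|\le\bar\eta|\Delta|$. By Lemma 2, with $n=\lceil\log_2k\rceil$,

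$$\|X^k-X^0-\Delta\|\le\big[(1+\bar\eta)^n-1\big](1+\bar\eta)|\Delta|+\bar\eta|\Delta|=\big[(1+\bar\eta)^{n+1}-1\big]|\Delta|.$$

The claim follows because $f$ is $L$-Lipschitz. ∎
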